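# A CLASSIFICATION OF RATIONAL BAUM ALGORITHMS ON MANIFOLDS WITH SMOOTH COMPLEX BRANCHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Baum algorithm increases a polynomial $f$ with non-negative coefficients by applying one rational map, independent of $f$, to the counts $x_a\,\partial f/\partial x_a$. We determine the constraint manifolds $D$ on which such a map exists, assuming that the Zariski closure of $D$ in the complex torus has only smooth branches (for example, that it is nonsingular). The map exists if and only if $D$ is a monomial image of a product of simplices. Equivalently, every rational maximum likelihood estimator on such a manifold is a weighted product of relative frequencies. The dimension, codimension and degree are arbitrary, and $D$ need not be log-linear. Without the smoothness assumption, the map factors into primes, and the only primes with smooth branches are monomial images of a single simplex. We apply the result to minimum information discrimination.

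## 1. Introduction

We study the following question.

**Problem:** Let $\Delta$ be the open probability simplex

$$\Delta:\quad x_a>0,\qquad \sum_{a=1}^N x_a=1. \tag{1}$$

For which $D\subset\Delta$ is there a rational re-estimation formula that uses only the counts $\xi_a(x)=x_a\,\partial f/\partial x_a$, stays in $D$, and never decreases a polynomial $f$ with non-negative coefficients?

A product of $r$ simplices becomes a subset of (1) after division by $r$, and there Baum and Eagon [1] give such a formula. It was extended to rational objective functions in [2]. Kanevsky [3] extended it to analytic functions and raised the problem of non-linear domains. His theorem applies at interior points of $D$, so it leaves open the domains defined by equations.

We shall see that the Problem asks which models have a rational maximum likelihood estimator. Huh [5], building on Kapranov [4], proved that such an estimator is an alternating product of linear forms. Duarte, Marigliano and Sturmfels [6] gave the positive real version. In their description the coordinates must add up to one, and it is not apparent which products satisfy this identity.

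Explicit classifications are known for undirected graphical models [7], log-linear surfaces [8] and two-way quasi-independence models [9]. Further log-linear families are constructed in [10]. The curves $x_a=w_a\theta^{i_a}(1-\theta)^{j_a}$ are studied in [11, 12], and [12] asks for an analogous parametrization in higher dimension. We obtain one, using products of simplices, for every manifold with smooth complex branches.

## 2. Main Results

We need four definitions.

**Baum map:** A Baum map of $D$ is a rational map $R$, defined at all positive vectors and with values in $D$, such that
$$f(R(\xi(x)))\ge f(x)$$
for every polynomial $f$ with non-negative coefficients and every $x\in D$ with $\xi(x)>0$.

**Regular domain:** Let $V$ be the Zariski closure of $D$ in $(\mathbb C^*)^N$. We call $D$ regular if every local analytic branch of $V$ is smooth. Branches may cross. Nothing is assumed on the coordinate hyperplanes or at infinity.

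**Monomial domain:** We call $D\subset\Delta$ monomial if it is the image of a product of simplices $\{\theta_{ij}>0,\ \sum_j\theta_{ij}=1\}$ under a map
$$x_a(\theta)=w_a\prod_{i,j}\theta_{ij}^{\,e_{aij}}, \tag{2}$$
where $w_a>0$, the $e_{aij}$ are non-negative integers, and every $\theta_{ij}$ occurs. A single point counts as monomial.

**Factorization:** A factorization of a Baum map $R$ of $D$ is a coordinatewise identity $R=cR_1\cdots R_t$. Here $c$ is a constant vector, each $R_i$ is a Baum map of some $D_i\subset\Delta$ of positive dimension, and $\dim D=\sum\dim D_i$. A non-constant $R$ is prime if it has no factorization with $t\ge2$. By induction on dimension, every non-constant Baum map has a factorization into primes.

**Theorem 1:** *A regular domain $D$ has a Baum map if and only if it is monomial. In that case (2) is one-to-one, and the only Baum map is $R(u)=x(\theta(u))$, where*
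$$\theta_{ij}(u)=\frac{\sum_a u_ae_{aij}}{\sum_k\sum_a u_ae_{aik}}. \tag{3}$$

Thus $x\mapsto R(\xi(x))$ is the Baum–Eagon transformation of $f(x(\theta))$. We derive Theorem 1 from a statement that covers all domains.

**Theorem 2:** *Let $D$ have a non-constant Baum map $R$.*

*(a) If $R$ is prime, then $D$ is regular if and only if it is a monomial image of a single simplex.*

*(b) If $D$ is regular, then so are the domains of all factors in any prime factorization of $R$.*

*(c) $D$ is monomial if and only if $R$ has a prime factorization in which all the domains are regular.*

**Proof:** The main work is in (a). Regularity forces the Jacobian of a prime map to be a monomial in linear forms. Comparing its orders of vanishing on different subspaces leaves only two possibilities for each form, and positivity excludes one of them.

### Step 1 (Reduction to linear forms)

A rational map $R$ from the positive vectors to $D$ is a Baum map exactly when $R(u)$ maximizes $\sum u_a\log y_a$ over $y\in D$ for every $u>0$.

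Sufficiency follows from Jensen's inequality:
$$\log f(y)-\log f(x)\ge f(x)^{-1}\sum_a\xi_a(x)\log(y_a/x_a).$$
For necessity, take a positive integer vector $u$, a number $s>0$, a point $x\in D$, and $f(y)=s\,y^u/x^u$. Then $\xi(x)=su$, so $R(su)^u\ge x^u$. The vectors $su$ are dense, and the claim follows by continuity.

The maximum value $\sum u_a\log R_a(u)$ is smooth in $u$, and its gradient equals $\log y$ for every maximizer $y$. Hence the maximizer is unique. Also $R(x)=x$ for $x\in D$, so $D$ is the image of $R$.

For a monomial domain, (3) is the unique maximizing parameter. Taking $u=x(\theta)$ shows that (3) inverts (2). This proves all of Theorem 1 except "only if".

We use the following result of [5] and [6, Theorem 1]. *The rational maximum likelihood estimators are exactly the maps*
$$R_a(u)=w_a\prod_{b\in G}b(u)^{b_a} \tag{4}$$
*that are defined and positive for $u>0$ and satisfy $\sum_aR_a=1$. Here $G$ is a finite family of nonzero, pairwise non-proportional integer linear forms $b(u)=\sum b_au_a$ whose sum is zero.*

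No form of $G$ vanishes in the open orthant, so its nonzero coefficients have one sign. We call the form positive or negative accordingly.

### Step 2 (Blocks)

Let $G$ be any finite family of nonzero linear forms on a real space $E$, with proportional members allowed. Call it *balanced* if its sum is zero. Define a symmetric map $E\to E^*$ by
$$H_G(u)\,v=\sum_{b\in G}\frac{b(v)}{b(u)}\,b,$$
and let $d(G)$ be its generic rank. For (4) we have $d\log R=H_G$ and $\dim D=d(G)$.

For a subfamily $B$, let $U_B$ be its span and let $Z_B=\{\ell\in U_B:\ell(u)=0\}$. The following lemma is a form of the known structure theory of dual defective toric varieties [13, 14]. We include a proof.

**Lemma 1:** *A balanced family has a partition into balanced subfamilies, called blocks, with the following properties for almost all $u$.*

*(a) The kernel $\Phi$ of $H_G(u)$ consists of the vectors $v$ that agree on each $U_B$ with a multiple $\alpha_B(v)u$ of $u$. The linear forms $\alpha_B$ on $\Phi$ are pairwise non-proportional.*

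*(b) The spaces $Z_B$ are linearly independent, and $H_B(u)$ has range $Z_B$.*

*(c) Let $\tau\in\Phi$, let $\Sigma=\{B:\alpha_B(\tau)=0\}$, and let $U_\Sigma$ be the span of these blocks. The spaces $Z_B$ with $B\notin\Sigma$ are independent modulo $U_\Sigma$, and*
$$\dim U_\Sigma=\sum_{B\in\Sigma}\dim Z_B+\operatorname{rank}\{\alpha_B:B\in\Sigma\}. \tag{5}$$

**Proof:** Near a point $u$ of maximal rank, the map $u'\mapsto\sum b\log|b(u')|$ has constant rank. By symmetry of $H_G$, the tangent space to its image is the annihilator of $\ker H_G$. This kernel is therefore constant along a fibre, and the fibre through $u$ is locally $u+\Phi$. For $v\in\Phi$ and small $s$ we obtain
$$\sum_b b\,\log\bigl(1+s\,b(v)/b(u)\bigr)=0.$$
The functions $\log(1+s\alpha)$ with $\alpha\ne0$ are linearly independent. So the forms with any given nonzero value of $b(v)/b(u)$ have sum zero, and then so do those with value zero.

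Put two forms in the same block if these ratios agree for all $v\in\Phi$. This is an algebraic condition on $u$, so the partition is constant on a Zariski open set. A general $v\in\Phi$ shows that the blocks are balanced. Conversely, if $v$ is proportional to $u$ on every $U_B$, then every $H_B(u)v$ vanishes. The $\alpha_B$ are distinct and $\alpha_B(u)=1$. This proves (a), and shows that $H_G(u)$ has range $\sum Z_B$.

Let $\Theta(u)=([u|_{U_B}])_B\in\prod\mathbb P(U_B^*)$. Near $u$ this map has constant rank and is constant on $\Phi$. Hence the image of $d\Theta_\tau$ is the same for all $\tau\in\Phi$ near $u$. Identifying the tangent space of the product with $\bigoplus Z_B^*$, we have
$$d\Theta_\tau(v)=\bigl(v|_{Z_B}/\alpha_B(\tau)\bigr)_B.$$
A relation $\sum z_B=0$ with $z_B\in Z_B$ therefore gives $\sum z_B/\alpha_B(\tau)=0$ for all such $\tau$. Reciprocals of non-proportional linear forms are linearly independent, so every $z_B$ is zero. The range of $H_B(u)$ lies in $Z_B$, and these ranges together span $\bigoplus Z_B$. This proves (b), and shows that $\Theta$ is a submersion.

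For each set $\Sigma$ of blocks, consider the analogous map from the annihilator $U_\Sigma^\perp$ to $\prod_{B\notin\Sigma}\mathbb P(U_B^*)$. By Sard's theorem, $([u|_{U_B}])_{B\notin\Sigma}$ is a regular value for almost all $u$. The point $\tau$ in (c) maps to this value. Surjectivity of the differential at $\tau$ is the asserted independence. It follows that the restriction map $U_\Sigma\to\Phi^*$ has kernel $\bigoplus_{B\in\Sigma}Z_B$, which gives (5). ∎

Since $b(v)=\alpha_B(v)b(u)$ for $b\in B$ and $v\in\Phi$, the only forms of $G$ in $U_B$ are those of $B$. Likewise, the only forms in $U_\Sigma$ are those of the blocks in $\Sigma$.

### Step 3 (Factors)

**Lemma 2:** *Let $G$ be the family of a Baum map $R$. Possibly after writing one form as a sum of two rational multiples of itself, partition $G$ into $t\ge2$ nonempty balanced families $G_i$, each without proportional members. If $\sum d(G_i)\le d(G)$, then $R$ is not prime.*

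**Proof:** Replace each $G_i$ by its blocks, and write $U_i,Z_i$ for their spaces. Since $H_G=\sum H_{G_i}$, the assumed inequality is an equality and the $Z_i$ are independent. Thus $\Theta(u)=([u|_{U_i}])_i$ is dominant. Its complex fibres are Zariski open subsets of linear spaces.

The form
$$d\log R_a=\sum_i\sum_{b\in G_i}b_a\,db/b$$
is a pullback by $\Theta$. Hence $R_a$ is constant on the fibres and is a rational function on $\prod\mathbb P(U_i^*)$. The residues $b_a$ are therefore integers, and $R_a$ is a constant times $\prod_i\prod_{b\in G_i}b(u)^{b_a}$.

Freeze all factors except the $i$-th at a fixed positive vector. The resulting map $R_i$ has the form (4) and is positive for $u>0$. Its coordinates add up to one because $\Theta$ is dominant. By Step 1 it is a Baum map, and these maps give a factorization of $R$. ∎

In particular, the family of a prime map is a single block.

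We can now prove Theorem 2(b). Let $R=cR_1\cdots R_t$ be a prime factorization, and let $V_i$ be the closures of the domains of the factors. As above, the $Z_i$ are independent for a general $u$, and $\Theta$ is dominant. Hence $cV_1\cdots V_t\subset V$.

The sum $U_1+Z_2+\dots+Z_t$ is also direct, because evaluating a relation at $u$ puts its first term in $Z_1$. Now $V_1$ lies in a coset $Y$ of the subtorus with Lie algebra $U_1\otimes\mathbb C$. For $i\ge2$, let $Y_i$ be the smooth germ traced by $R_i$ near $u$. The multiplication map $Y\times Y_2\times\dots\times Y_t\to(\mathbb C^*)^N$ is then an immersion over every point of $Y$.

For any branch $Y_1$ of $V_1$, this map sends $Y_1\times\dots\times Y_t$ isomorphically onto an irreducible germ of dimension $\dim V$ in $c^{-1}V$. That germ is a branch, so it is smooth. Hence $Y_1$ is smooth.

### Step 4 (The Jacobian)

In Steps 4–6, $R$ is prime and $D$ is regular. Let $M$ be the quotient of $\mathbb R^N$ by the common kernel of the forms of $G$. Since $G$ is a single block, $\dim M=n+1$, where $n=d(G)$. The variety $V$ is a hypersurface in a coset of the torus with Lie algebra $M^*\otimes\mathbb C$. In logarithmic coordinates, its tangent hyperplane at a general point $R(u)$ is $u^\perp$.

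Regularity enters as follows. Let $u(z)\ne0$ be a holomorphic germ in $n$ variables, with $[u(z)]$ generically of rank $n$. Suppose that $y(z)=R(u(z))$ extends holomorphically with values in the torus. Then $y$ lies in one branch of $V$. The tangent hyperplane of that branch varies holomorphically, and by continuity it equals $u(z)^\perp$ at $y(z)$. Therefore
$$dy(\dot z)=0\quad\Longrightarrow\quad d[u](\dot z)=0. \tag{6}$$

In particular, $H_G(u)$ has rank $n$ at every complex $u$ at which no form of $G$ vanishes. Its adjugate equals $J(u)\,u\otimes u$, where $J$ is rational and homogeneous of degree $-n-2$. (Up to the product of the forms, $J$ is the cuspidal form of [15].) All zeros and poles of $J$ lie on the hyperplanes of $G$, so
$$J=\text{const}\cdot\prod_{b\in G}b^{-\kappa_b},\qquad \kappa_b\in\mathbb Z,\qquad\sum_b\kappa_b=n+2. \tag{7}$$

Let $W$ be a proper nonzero subspace of $M^*$ spanned by $G_W=G\cap W$. Put
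$$\delta(W)=\dim W-\sum_{b\in G_W}\kappa_b.$$
Write $M=W^\perp\oplus\Omega$. Choose $\tau\in W^\perp$ at which no form of $G\setminus G_W$ vanishes, and a general $\omega\in\Omega$. For $v\in W^\perp$ and $\eta\in\Omega$, set
$$K(v,\eta)=H_{G\setminus G_W}(\tau)\,v+H_{G_W}(\omega)\,\eta.$$
Note that $K(\tau,\omega)=0$.

**Lemma 3:** *(a) We have $\delta(W)\ge\dim\ker K-1$, with equality if $\dim\ker K=1$.*

*(b) If $G_W$ is balanced and is a single block, then $\delta(W)=1$.*

**Proof:** Put $u=\tau+\varepsilon\omega$ and $K_\varepsilon(v,\eta)=H_G(u)(v+\varepsilon\eta)$. This map is analytic at $\varepsilon=0$, where it equals $K$. Its adjugate is
$$\varepsilon^{\dim W}J(u)\,(\tau+\omega)\otimes u.$$
By (7), the least order of vanishing of an $n\times n$ minor of $K_\varepsilon$ is exactly $\delta(W)$. This proves (a).

In (b), $K$ annihilates both $(\tau,0)$ and $(0,\omega)$, so $\delta(W)\ge1$. Let $\tau$ and $\omega$ vary in affine hyperplanes of $W^\perp$ and $\Omega$ that miss the origin. Then $y=R(\tau+\varepsilon\omega)$ depends on $n$ parameters. It extends to $\varepsilon=0$ because the powers of $\varepsilon$ cancel.

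Suppose that $dy(\dot\tau,\dot\omega,\dot\varepsilon)=0$ at $\varepsilon=0$. By (6), $\dot\tau=0$ and $\dot\varepsilon=0$. Then $H_{G_W}(\omega)\dot\omega=0$, so $\dot\omega=0$. Thus $y$ is an immersion. The vectors $\partial_\tau\log y$, $\partial_\omega\log y$ and $\varepsilon\,\partial_\varepsilon\log y$ are $n$ columns of $K_\varepsilon$ in a suitable basis. Some minor therefore has order one. ∎

### Step 5 (Restriction to one hyperplane)

Fix $b_0\in G$, and put $\lambda=-b_0$ and $E=\{\lambda=0\}$. The other forms restrict to a balanced family spanning $E^*$. Apply Lemma 1 to this family at a general $u\in E$, and write $d_B=\dim Z_B$. Then
$$n=\sum_Bd_B+\dim\Phi. \tag{8}$$

**Lemma 4:** *One of the following holds.*

*(I) $\dim\Phi=1$ and $\kappa_{b_0}=1$.*

*(II) $\dim\Phi=2$ and $\kappa_{b_0}=0$. In this case there are subspaces $W_1,W_2$, spanned by balanced families $G_{W_1},G_{W_2}$, such that $W_1\cap W_2=\mathbb Rb_0$ and $\delta(W_1)=\delta(W_2)=1$.*

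**Proof:** As a subfamily of $G$, each block $B$ has sum $c_B\lambda$, where the $c_B$ are rational and $\sum c_B=1$. Its generic rank $d(B)$ on the whole space $M$ is at least $d_B$. Call $B$ *loose* if $c_B=0$ and $d(B)=d_B$, and *tight* otherwise. Put
$$m_B=\sum_{b\in B}\kappa_b-d_B.$$

*(i) A loose block has $m_B=0$.*

Decompose it on $M$ into blocks $B'$, so that $d_B=\sum(\dim U_{B'}-1)$. No $U_{B'}$ contains $\lambda$. Otherwise the rank of $H_{B'}$ on $E$ would be at most $\dim U_{B'}-2$, and the rank of $H_B$ on $E$ would be less than $d_B$. Applying the remark after Lemma 1 first on $E$ and then to $B$, we get $G\cap U_{B'}=B'$. Lemma 3(b) gives $\sum_{b\in B'}\kappa_b=\dim U_{B'}-1$. Summing over $B'$ proves the claim.

*(ii) The tight forms $\alpha_B$ span $\Phi^*$, and their matroid is connected.*

Divide the tight blocks into two sets whose forms span independent subspaces $L_1,L_2\subset\Phi^*$. The second set may be empty. Let $\Sigma_k$ consist of all blocks with $\alpha_B\in L_k$. Balance the union of these blocks by adjoining $-\sum_{B\in\Sigma_k}c_B\lambda$, if this form is nonzero. By (5), the resulting family has generic rank at most $\sum_{B\in\Sigma_k}d_B+\dim L_k$.

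The two adjoined forms add up to $b_0$, and all remaining blocks are loose. We have therefore split $G$ into balanced families whose generic ranks add up to at most
$$\sum_Bd_B+\dim L_1+\dim L_2.$$
These ranks must add up to at least $n$. Taking the second set empty and using (8) shows that the tight forms span. If both sets could be nonempty, Lemma 2 would contradict primality. This is the asserted connectedness.

Call a nonzero intersection $\Psi$ of tight hyperplanes $\{\alpha_B=0\}$ a *flat*, and count $\Phi$ itself as a flat. Let $\Sigma$ consist of all blocks whose $\alpha_B$ vanish on $\Psi$. Let $W\subset M^*$ be spanned by these blocks and $\lambda$. Define
$$m(\Psi)=\sum_{B\notin\Sigma}m_B,\qquad\gamma(\Psi)=\sum_{B\notin\Sigma}c_B.$$
Only tight blocks contribute to these sums. The family $G_W$ consists of $b_0$ and the blocks in $\Sigma$, and its sum is $-\gamma(\Psi)\lambda$. Equations (5), (7) and (8) give
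$$\delta(W)=m(\Psi)-\dim\Psi-1. \tag{9}$$

*(iii) The balanced family $G_W\cup\{\gamma(\Psi)\lambda\}$ is a single block.* The last form is omitted if it is zero.

Suppose instead that the blocks are $G_0\ni b_0$ and $G_1,\dots,G_k$, with $k\ge1$. Write $U_i,Z_i$ for their spaces. By Lemma 1, at a general point of $M$ the spaces $Z_1,\dots,Z_k$ are independent modulo $U_0$, and each $H_{G_i}$ has range $Z_i$.

For $i\ge1$, these properties depend only on the directions of the restrictions of the point to $U_1,\dots,U_k$. They therefore also hold at a kernel vector that vanishes on $U_0$ and on no other $U_i$. Such a vector lies in $E$. The properties are Zariski open, and only finitely many $W$ can occur. So we may assume that they hold at our point $u\in E$.

At $u$, the restriction of $H_{G_W\setminus\{b_0\}}$ to $E$ now has two decompositions into summands with independent ranges. One is given by the blocks in $\Sigma$. The other is given by $G_0\setminus\mathbb R\lambda,\ G_1,\dots,G_k$. A vector annihilated by all summands of one decomposition is annihilated by all summands of the other. Applied to vectors of $\Phi$, this shows that each $G_i$ with $i\ge1$ lies in a single block of $\Sigma$.

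By (5),
$$\dim W\ge\dim U_0+\sum_{i\ge1}\dim Z_i+1.$$
Hence some $v\in M$ vanishes on $U_0,Z_1,\dots,Z_k$ but not on $W$. It lies in $E$, and by the preceding paragraph it is proportional to $u$ on each block of $\Sigma$. By Lemma 1(c), adding a vector of $W^\perp$ puts $v$ in $\Phi$.

Any block $B\in\Sigma$ with $\alpha_B(v)\ne0$ misses $G_0$, so it is a union of some of the $G_i$. It is then balanced, and its rank on both $M$ and $E$ is the sum of the corresponding $\dim Z_i$. So it is loose. Thus $v$ vanishes on all tight blocks in $\Sigma$, which gives $v\in\Psi\subset W^\perp$. This is a contradiction.

*(iv) Estimates for flats.*

In Lemma 3, take $\tau$ general in $\Psi$. For $v\in\Psi$,
$$K(v,s\omega)=\Bigl(\sum_{B\notin\Sigma}c_B\frac{\alpha_B(v)}{\alpha_B(\tau)}-s\,\gamma(\Psi)\Bigr)\lambda. \tag{10}$$
Consequently $\dim\ker K\ge\dim\Psi$, and (9) gives
$$m(\Psi)\ge2\dim\Psi. \tag{11}$$
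The inequality is strict if (10) vanishes identically.

For a one-dimensional flat we claim that
$$m(\Psi)=2\ \text{ if }\gamma(\Psi)\ne0,\qquad m(\Psi)=3\ \text{ if }\gamma(\Psi)=0. \tag{12}$$
The second case follows from (iii), Lemma 3(b) and (9).

In the first case, suppose that $K(v,\eta)=0$. Reducing modulo $W$ and using Lemma 1(b),(c) gives $v\in\Phi\cap W^\perp=\mathbb R\tau$. After subtracting a multiple of $(\tau,\omega)$, we have $v=0$ and $H_{G_W}(\omega)\eta=0$. Pairing with $\omega$ gives $\lambda(\eta)=0$. So $\eta$ also lies in the kernel for the family in (iii), and it is a multiple of $\omega$. Since $\lambda(\omega)\neq0$, we get $\eta=0$. Lemma 3(a) now gives $\delta(W)=0$, which proves (12).

*(v) Two-dimensional flats.*

Let $\dim\Psi=2$, and let $\Psi_1,\dots,\Psi_t$ be its one-dimensional flats. By (ii), $t\ge2$. Suppose that $z$ of them have $\gamma(\Psi_i)=0$. A tight form that is nonzero on $\Psi$ vanishes on exactly one $\Psi_i$. Hence
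$$(t-1)m(\Psi)=2t+z,\qquad(t-1)\gamma(\Psi)=\sum_i\gamma(\Psi_i).$$
In particular, $m(\Psi)\le6$.

If $z=t$, then $\gamma(\Psi)=0$. The blocks cutting out each $\Psi_i$ then have total coefficient $\gamma(\Psi)-\gamma(\Psi_i)=0$. Thus (10) vanishes identically and $m(\Psi)\ge5$, which forces $t=2$.

For $t\ge3$ we therefore have $z\le t-1$, while (11) gives $z\ge2t-4$. So
$$t\ge3\quad\Longrightarrow\quad t=3,\quad z=2,\quad m(\Psi)=4. \tag{13}$$

*(vi) The dimension of $\Phi$ is at most two.*

Suppose that $\dim\Phi\ge3$, and regard one tight hyperplane as the hyperplane at infinity. The number of bounded chambers of the remaining affine arrangement is the beta invariant of the matroid [17]. This invariant is positive for a connected matroid [16]. So there is a bounded chamber. Choose a two-dimensional face of it. This polygon spans a three-dimensional flat $\Psi$.

Give each two-dimensional flat $\Psi'\subset\Psi$ the weight $m(\Psi)-m(\Psi')$. It is the sum of the $m_B$ over the tight blocks that cut out $\Psi'$ in $\Psi$. By (11) and (v), every weight is non-negative.

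The span of a side of the polygon contains three one-dimensional flats: its endpoints and its point at infinity. By (13), its weight is at least two.

Take two adjacent sides. Some one-dimensional flat $\Psi''\subset\Psi$ lies in neither of their spans. For a triangle, take the point at infinity of the third side. Otherwise take another vertex. The number $m(\Psi'')$ is the sum of the weights of the $\Psi'$ that do not contain $\Psi''$. It is therefore at least four, contrary to (12).

To finish, apply (9) to $\Psi=\Phi$, for which $W=\mathbb Rb_0$ and $\gamma(\Phi)=1$. If $\dim\Phi=1$, then (12) gives (I).

If $\dim\Phi=2$, connectedness gives $t\ge3$, and (13) gives $\kappa_{b_0}=0$. The two flats with $\gamma=0$ give subspaces $W_k=\mathbb R\lambda+U_{B_k}$ with $G_{W_k}$ balanced and $\delta(W_k)=1$. A common element of $W_1$ and $W_2$ restricts on $\Phi$ to a multiple of both $\alpha_{B_1}$ and $\alpha_{B_2}$, hence to zero. Its restriction to $E$ then lies in $Z_{B_1}\cap Z_{B_2}=0$. This proves (II). ∎

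### Step 6 (Positivity)

Let $e_a\in M$ be the image of the $a$-th coordinate vector, so that $b(e_a)=b_a$.

*Every positive form $\ell$ is of type (I).* Differentiating $\sum R_a=1$ shows that $\sum R_a(u)e_a$ lies in $\ker H_G(u)$. It is therefore proportional to $u$.

Let $F=\{a:e_a\ne0,\ \ell_a=0\}$. On $E=\{\ell=0\}$, the coordinates $R_a$ with $\ell_a>0$ vanish. The non-constant coordinates have a positive constant sum, so $F$ is nonempty. By continuity, on $E$ we have
$$\sum_{a\in F}R_a(u)e_a=\varphi(u)\,u \tag{14}$$
for a rational function $\varphi$.

At $u^*=\sum_{a\in F}e_a$, every form occurring in some $R_a$ with $a\in F$ is nonzero and has its usual sign. These $R_a(u^*)$ are therefore positive, and the left side of (14) is nonzero at $u^*$. Hence $\varphi\not\equiv0$.

For $v\in\Phi$ and $a\in F$ we have $dR_a(v)=0$, because $e_a\in E$. Differentiating (14) shows that $v$ is proportional to $u$. Thus $\dim\Phi=1$.

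*If $-\lambda$ is a negative form, then $\lambda$ is a non-negative combination of positive forms.* Consider the chamber of $G$ that contains the positive vectors. There $0<R_a\le1$. No negative form defines a wall of this chamber, since some $R_a$ would be unbounded near that wall. So the chamber is defined by the positive forms alone, and the claim follows from Farkas' lemma.

It follows that the positive forms span $M^*$. By (7) and Lemma 4, there are either $n+1$ or $n+2$ of them.

*Type (II) does not occur.* Suppose that a form $b_0$, necessarily negative, is of type (II). Let $P_k$ be the set of positive forms in $W_k$. The sets $P_1,P_2$ are disjoint. Since $\delta(W_k)=1$ and all $\kappa_b\ge0$, we have $|P_k|\le\dim W_k-1$. In particular, $P_k$ does not span $W_k$.

In the identity $\sum_{b\in G_{W_k}}b=0$, express each negative form through positive forms as above. Some form outside $P_k$ must be used. We obtain a nonzero linear relation among the positive forms, in which all coefficients of one sign belong to $P_k$.

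Hence there are exactly $n+2$ positive forms, and they satisfy a unique relation up to scale. It can be written as
$$\sum_{\ell\in I}\rho_\ell\,\ell=\sum_{\ell\in I'}\rho_\ell\,\ell=\lambda_0\ne0,$$
with $I,I'$ disjoint and nonempty and all $\rho_\ell>0$. One of $I,I'$ lies in $P_1$ and the other in $P_2$. So $\lambda_0\in W_1\cap W_2=\mathbb Rb_0$.

By (7), every negative form is now of type (II), and so is proportional to $\lambda_0$. Thus $b_0$ is the only negative form. But then $-b_0$ is the sum of $P_1$, and $P_1$ spans $W_1$. This is a contradiction.

Therefore all $\kappa_b=1$ and $|G|=n+2$. At least one form is negative, so
$$G=\{\ell_0,\dots,\ell_n,\ -(\ell_0+\dots+\ell_n)\} \tag{15}$$
with independent positive forms $\ell_j$.

### Step 7 (Conclusion)

Suppose that $R$ has a prime factorization with regular domains. Apply (15) to each factor, obtaining forms $\ell_{ij}$. Then $R(u)=x(\theta(u))$ as in (2) and (3), where $e_{aij}$ is the $a$-th coefficient of $\ell_{ij}$.

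The map $u\mapsto\theta(u)$ is dominant by Step 3. Hence $\sum_ax_a(\theta)=1$ on the whole product of simplices. Its image is thus a monomial domain with Baum map $R$. Both this image and $D$ equal the image of $R$, so $D$ is monomial. If $R$ is prime, only one simplex is used.

Conversely, consider a monomial image of one simplex. The map (3) is onto, so its numerators are independent. Therefore, up to the constants $w_a$, the map (2) is a homomorphism of tori with finite kernel. Such a map is a finite unramified covering of a closed subtorus. It sends the smooth hypersurface $\sum_j\theta_j=1$ to a variety with smooth branches. This completes (a).

For a general monomial domain, freezing all but one of the simplices gives a factorization into domains of this kind. By (b), their prime factors have regular domains. This completes (c). Theorem 1 follows from (b), (c) and Step 1. ∎

## 3. Comments

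1. Smoothness of the real manifold $D$ cannot replace regularity. Put $p=2s+t$ and $q=s+2t$, with $s,t>0$. The smooth arc
$$x=\Bigl(\frac{6st}{pq},\ \frac{4t^3}{pq^2},\ \frac{4s^3}{p^2q},\ \frac{3s^2t^2}{p^2q^2}\Bigr)$$
has a rational estimator [6, Example 4]. That estimator has two non-proportional denominators, so the arc is not monomial. Its closure has a cusp at $s=-t$, outside the simplex. The irregular primes, of which this is one, are not classified here.

2. A curve with a Baum map is automatically prime. So it has a parametrization $w_a\theta^{i_a}(1-\theta)^{j_a}$ exactly when its closure in the complex torus has no singular branch.

3. Regular domains need not be log-linear. An example is the set of $2\times2\times2$ probability tables whose first two variables are marginally independent. Monomial domains with singular branches are covered by Theorem 2(c).

4. The theorems concern rational formulas that use the current point only through its counts, as the Baum algorithm does. They do not exclude other growth transformations, such as those that solve an auxiliary equation at each step.

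## 4. Variations

Whenever a regular domain has a Baum map, the large-constant construction of [2, 3] extends it to general functions.

**Theorem 3:** *Let $D$ be monomial, and let $f$ be defined near $x\in D$ and differentiable at $x$. For all sufficiently large $C$, the point*
$$T^C(x)=R(\xi(x)+Cx)$$
*lies in $D$ and satisfies $f(T^C(x))\ge f(x)$. The inequality is strict unless $x$ is a critical point of $f$ on $D$.*

**Proof:** Write $x=x(\theta)$, and put
$$g_{ij}=\frac{\partial f(x(\theta))}{\partial\theta_{ij}},\qquad\bar g_i=\sum_j\theta_{ij}g_{ij},\qquad\sigma_i=\sum_{a,j}x_ae_{aij}>0.$$
Since (3) inverts (2), the parameters of $T^C(x)$ are $\theta_{ij}(g_{ij}+C\sigma_i)/(\bar g_i+C\sigma_i)$. The increase in $f$ is
$$\frac1C\sum_{i,j}\frac{\theta_{ij}(g_{ij}-\bar g_i)^2}{\sigma_i}+o(1/C).$$
The sum vanishes exactly at critical points, and there $T^C(x)=x$. ∎

For nonsingular varieties, a single topological invariant decides whether these formulas exist.

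**Theorem 4:** *Let $V$ be a nonsingular irreducible closed subvariety of $(\mathbb C^*)^N$, defined over $\mathbb R$ and contained in $\sum x_a=1$. Suppose that $D=V\cap\Delta$ is nonempty. Then $D$ is monomial if and only if the Euler characteristic of $V$ is $\pm1$.*

**Proof:** Since $V$ has a smooth real point in $\Delta$, the set $D$ is Zariski dense in $V$. By [18], the function $\sum u_a\log x_a$ has exactly $|\chi(V)|$ critical points on $V$ for general $u$.

If there is one critical point, it is given by a formula of the form (4), by [5]. For general $u>0$ it must be the maximizer on $D$, which exists because the function tends to $-\infty$ at the boundary. As $u$ ranges over a compact set of positive vectors, the maximizers stay in a compact subset of $D$. Hence no form in (4) vanishes in the open orthant. By continuity (4) is a Baum map, and Theorem 1 applies.

Conversely, the critical pairs $(x,u)$ form a vector bundle over $V$, which is irreducible of dimension $N$. The graph of a Baum map is Zariski dense in it. So a general $u$ has exactly one critical point. ∎

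## 5. Application to Minimum Information Discrimination

Let $I(x\|q)=\sum x_a\log(x_a/q_a)$. Minimizing $I(u\|x)$ over $x\in D$ is the maximization problem of Step 1. Theorem 1 therefore describes all regular constraint sets for which the solution is a rational function of $u$.

The other order of the arguments is the one considered in [3]. Fix $q\in\Delta$ and an integer feature matrix $A$ with columns $A_a$, containing a row of ones. In language modelling the features may be unigram, bigram or keyword counts. For observed frequencies $u\in\Delta$, put
$$\hat x(u)=\arg\min\{I(x\|q):x\in\Delta,\ Ax=Au\}.$$

**Corollary:** *The estimate $\hat x(u)$ is a rational function of $u$ if and only if the family*
$$D=\{x\in\Delta:\ x_a=q_ae^{\langle t,A_a\rangle}\text{ for some }t\}$$
*is monomial. The estimate is then given by (2) and (3).*

**Proof:** The point $\hat x(u)$ is the maximum likelihood estimate in $D$ for the data $u$ [19, 20]. The closure of $D$ is the section by $\sum x_a=1$ of a torus coset that is invariant under scalar multiplication. Scalar multiplication is transverse to this section, so the closure is nonsingular. Apply Theorem 1. ∎

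## 6. Summary

Among domains whose complex closure has smooth branches, those with a rational Baum algorithm are exactly the monomial images of products of simplices. On them, the algorithm and its extension to general functions are the classical ones in suitable parameters. Any rational Baum algorithm that does not arise from such a parametrization has a prime factor with a singular branch.

## References

1. L. E. Baum and J. A. Eagon, "An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology", *Bull. Amer. Math. Soc.* 73, 1967.
2. P. S. Gopalakrishnan, D. Kanevsky, A. Nádas and D. Nahamoo, "An inequality for rational functions with applications to some statistical estimation problems", *IEEE Trans. Inform. Theory* 37, 1991.
3. D. Kanevsky, "A generalization of the Baum algorithm to functions on non-linear manifolds", *Proc. ICASSP*, 1995.
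4. M. Kapranov, "A characterization of A-discriminantal hypersurfaces in terms of the logarithmic Gauss map", *Math. Ann.* 290, 1991.
5. J. Huh, "Varieties with maximum likelihood degree one", *J. Algebr. Stat.* 5, 2014.
6. E. Duarte, O. Marigliano and B. Sturmfels, "Discrete statistical models with rational maximum likelihood estimator", *Bernoulli* 27, 2021; arXiv:1903.06110.
7. D. Geiger, C. Meek and B. Sturmfels, "On the toric algebra of graphical models", *Ann. Statist.* 34, 2006.
8. H.-C. Graf von Bothmer, K. Ranestad and F. Sottile, "Linear precision for toric surface patches", *Found. Comput. Math.* 10, 2010.
9. J. I. Coons and S. Sullivant, "Quasi-independence models with rational maximum likelihood estimator", arXiv:2006.06832.
10. I. Davies, E. Duarte, I. Portakal and M.-Ş. Sorea, "Families of polytopes with rational linear precision in higher dimensions", arXiv:2109.08151.
11. A. Bik and O. Marigliano, "Classifying one-dimensional discrete models with maximum likelihood degree one", arXiv:2205.09547.
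12. C. Améndola, V. D. Nguyen and J. Oldekop, "One-dimensional discrete models of maximum likelihood degree one", arXiv:2507.18686.
13. R. Curran and E. Cattani, "Restriction of A-discriminants and dual defect toric varieties", *J. Symbolic Comput.* 42, 2007.
14. K. Furukawa and A. Ito, "A combinatorial description of dual defects of toric varieties", *Commun. Contemp. Math.* 23, 2021.
15. J. Forsgård, "Defective dual varieties for real spectra", *J. Algebraic Combin.* 49, 2019.
16. H. Crapo, "A higher invariant for matroids", *J. Combin. Theory* 2, 1967.
17. T. Zaslavsky, *Facing up to Arrangements*, Mem. Amer. Math. Soc. 154, 1975.
18. J. Huh, "The maximum likelihood degree of a very affine variety", *Compos. Math.* 149, 2013.
19. J. N. Darroch and D. Ratcliff, "Generalized iterative scaling for log-linear models", *Ann. Math. Statist.* 43, 1972.
20. I. Csiszár, "I-divergence geometry of probability distributions and minimization problems", *Ann. Probab.* 3, 1975.
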